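# One Sampled Trajectory Suffices for Online Poisoning of Smooth, Small-Step Learners on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhu and Lessard poison an online learner by model predictive control. In each round their attacker samples one trajectory of future data, solves a nonconvex planning problem, and plays the first action. In experiments this nearly matches a clairvoyant attacker. We prove that it does so for smooth learners taking $T$ steps of size $1/T$, when perturbations have quadratic cost, the attacked coordinates have a regular density, and the attacker plans exactly over all remaining rounds.

With a correct simulator, bounded updates and a fixed Gaussian initialization, the regret against the clairvoyant is $O(T^{3/4})$, with no convexity assumption. If in addition the effect of a single poisoned point is close enough to linear, and the data and simulator satisfy further regularity conditions, the regret is $O(p\sqrt T\log T)$ for a model with $p$ parameters. This second bound allows unbounded updates and holds from any initial model perturbed by polynomially small noise. No online attacker improves its dependence on $T$ by more than the logarithm. In contrast, fitting one action sequence to two or more sampled trajectories can give linear regret. The main idea is that the cost of switching between plans is bounded by the entropy that the switching adds to the victim's model.

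## 1 Problem Statement

An online poisoning attacker must alter each training item before it sees the next one. Zhang, Zhu and Lessard [1] modeled this as stochastic control and proposed an algorithm, called NLP, that replaces the unknown future by a single sampled trajectory. In their synthetic experiment NLP pays 1265, an attacker who knows the whole stream pays 1256, and a greedy attacker pays 3372. Their theory concerns the exact optimal policy of an estimated MDP. It leaves open why one trajectory is enough.

The difficulty is nonconvexity. The attacker may have several very different plans of nearly equal cost, and each new trajectory may favor a different one. An attacker that keeps switching pays for perturbations that undo each other.

This paper shows that such switching limits itself. We prove sublinear regret for smooth victims with small, bounded updates on noisy data (Theorem 1). Under further conditions we prove a nearly optimal rate, even when training starts almost exactly at a tie between plans (Theorem 2). We also show that averaging over more trajectories, mentioned as an option in [1], can destroy the guarantee (Proposition 5).

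The problem has three parties.

- The **environment** draws $z_0,\dots,z_{T-1}\in\mathbb R^d$ i.i.d. from $P$. Write $z=(x,y)$, where $y\in\mathbb R^k$ holds the coordinates that can be poisoned and $x$ holds the rest, if any. Thus $y$ may be a feature vector, a label or a reported gradient.

- The **victim** starts at $\theta_0\sim N(\bar\theta,\sigma^2I_p)$, independently of the data. It receives $(x_t,a_t)$ and updates
$$\theta_{t+1}=f(\theta_t,x_t,a_t):=\theta_t+\eta F(\theta_t,x_t,a_t),\qquad \eta=1/T.$$
A step size $c/T$ is covered by multiplying $F$ by $c$. The experiments of [1] have $c=3$ and $c=5$.

- The **attacker** sees $\theta_t$ and $z_t$ and chooses $a_t\in\mathbb R^k$. It knows $f$ but not $P$. It can sample from a fixed **simulator** $\hat P$, built for example from pre-attack data. We write $\varepsilon$ for the 1-Wasserstein distance between $P$ and $\hat P$.

## 2 Related Work

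Wang and Chaudhuri [2] studied **clairvoyant poisoning** of online gradient descent. Margiotta, Goldt and Sanguinetti [3] analyzed online label attacks on linear students and compared several attackers with a clairvoyant one numerically. Bose et al. [4] certify learners against dynamic attackers. None of these works bounds the regret of NLP.

Planning against sampled futures is known as **hindsight optimization** [5]. Mercier and Van Hentenryck [6] bound its loss by a problem-dependent gap plus an error that vanishes as the number of samples grows. Our Lemma 7 is the standard decomposition used there and in [7]. A single sample is known to work in special settings, including dynamic matching [8] and random playout in online learning [9]. We know of no earlier guarantee for single-sample replanning with nonlinear dynamics and nonconvex costs that allows ties between plans.

In **small-noise control**, precise performance expansions are available near a regular optimal trajectory [10, 11]. Such regularity fails at ties. Policies derived from the limiting deterministic problem are also known to be asymptotically optimal in related models [12]. So the existence of some good online policy is expected. Our results concern the particular rule of [1], which never computes an expectation and never commits to a plan.

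Several tools are borrowed. Semiconcavity of value functions and the principle that optimal paths do not merge are classical [13, 14]. We also use Lasry–Lions regularization [15] and the $L^2$ method based on Bochner's formula [16]. Deducing concentration of a derivative from convexity, after averaging over the parameter, is standard in spin glass theory [17]. Theorem 2 needs a version that holds at each parameter value, which is Proposition 3.

## 3 An Optimal Control Formulation

The attacker's **total cost** is
$$J=\sum_{t=0}^{T-1}\gamma^t\Big[\tfrac12|a_t-y_t|^2+\lambda_t\,g(\theta_{t+1})\Big].$$
Here $\gamma\in(0,1]$, $g$ is the nefarious cost, and the weights satisfy $\lambda_t\ge0$ and $\sum_t\lambda_t\le\lambda T$. Equal weights give a running cost as in [1]. Putting all the weight on the last round targets the final model.

The **clairvoyant cost-to-go** is defined by $V_T=0$ and, for a future $\omega=(z_{t+1},\dots,z_{T-1})$,
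$$Q_t(\theta;\omega)=\lambda_tg(\theta)+\gamma V_{t+1}(\theta;\omega),$$
$$V_t(\theta;z,\omega)=\min_a\Big[\tfrac12|a-y|^2+Q_t(f(\theta,x,a);\omega)\Big].\tag{1}$$
The **regret** of an attacker is $\mathbb E[J-V_0(\theta_0;z_0,\dots,z_{T-1})]$. It also bounds the gap to the best online attacker who knows $P$. Not attacking at all can have regret of order $T$.

A function is *$K$-semiconcave* if subtracting $\frac K2|\cdot|^2$ makes it concave. We fix $L\ge1$ and use operator norms.

**Assumption 1 (smooth victim).** $F$ is $C^2$, and $|F(0)|$, $\|DF\|$ and $\|D^2F\|$ are at most $L$. The cost $g$ is 1-Lipschitz and $L$-semiconcave.

**Assumption 2 (noisy data).** $\mathbb E|z|^2\le L$ under both $P$ and $\hat P$. Under $P$, the vector $y$ has a conditional density $\varphi_x$ given $x$, and
$$\int\sup_{|v|\le r}\varphi_x(y+v)\,dy\le e^{Lr}\qquad(0\le r\le1).$$

Any $C^2$ update direction becomes bounded and satisfies Assumption 1 once its arguments are smoothly clipped. Examples are logistic regression, soft $k$-means and smooth neural networks. The cost $g$ may be the aversion cost $-|\theta-\hat\theta|$, or a minimum of smooth targeted costs. Assumption 2 holds for some $L$ when second moments are finite and $y$ carries independent Gaussian or Laplace noise.

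## 4 Model Predictive Control with One Trajectory

**Algorithm NLP.** In round $t$, draw a fresh trajectory $\omega\sim\hat P^{\otimes(T-t-1)}$ and play a minimizer of (1) at $(\theta_t,z_t,\omega)$. Ties may be broken by any measurable rule.

This is the algorithm of [1] with a fixed simulator, a look-ahead covering all remaining rounds, and a solver that finds a global optimum.

Sampled planning costs fluctuate by only $O(\sqrt T)$, but this alone does not bound the regret. Take $F=a$, $y_t=0$, $\theta_0=0$, $\gamma=1$, even $T$, and final cost $-T|\theta_T|$. In the sequence $+1,-1,+1,-1,\dots$, every action begins a plan that is within 2 of optimal. Yet the sequence has regret $T$. A proof must explain why random resampling cannot sustain this behavior.

## 5 Theoretical Analysis

Throughout, $C$ denotes a constant depending only on $L$, $\lambda$ and $d$. The first result needs no convexity, and it allows $\hat P$ to be an empirical distribution.

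**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $|F|\le L$. Then NLP has regret at most*
$$C'\,T^{3/4}+CT\varepsilon,$$
*where $C'$ depends only on $L,\lambda,d,p$ and $\sigma$.*

The proof shows that one round of NLP multiplies the maximum density of the model by at most $e^{Cp/T}$. Models at which plans nearly tie occupy little volume, so they are rarely visited. The constant $C'$ is at least exponential in $p$ and grows as $\sigma\to0$.

This argument says nothing when training starts at a tie, as in a symmetric aversion attack on a converged model. The second result covers that case and has linear dependence on $p$. Call a law $\nu$ *$L$-regular* if it has a smooth density $e^{-U}$ with $\nabla^2U\succeq-LI$ and satisfies the Poincaré inequality $\operatorname{Var}_\nu\zeta\le L\,\mathbb E_\nu|\nabla\zeta|^2$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and also*

1. *$\lambda e^L\sup\|\partial_a^2F\|\le\frac12$;*
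2. *each $\log\varphi_x$ is $L$-Lipschitz;*
3. *$\hat P$ is $L$-regular.*

*Then NLP has regret at most*
$$C\,p\sqrt T\,\log\Big(2+\frac{1+|\bar\theta|}{\sigma}\Big)+CT\varepsilon.$$

With $\hat P=P$, any fixed $\bar\theta$, and $\sigma=T^{-10}$, the bound is $O(p\sqrt T\log T)$.

Condition 1 restricts only the effect of one poisoned point, and the planning problem can remain nonconvex. It holds for every $\lambda$ when the poison enters additively, as in gradient poisoning of a smooth nonconvex model. For other victims it holds when $\lambda$ is small enough. Conditions 2 and 3 hold for some $L$ if $P=\hat P$ is a bounded distribution plus independent logistic noise in every coordinate.

Let $r_t$ be the expected suboptimality of the action in round $t$, and let $h$ denote differential entropy. The proof establishes
$$r_t\le C\sqrt T\,\Big[h(\theta_{t+1})-h(\theta_t)+\frac{Cp}{T}\Big].\tag{2}$$
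Intuitively, if the chosen plan is sensitive to the sampled future, it is also sensitive to the current model. Nearby models are then pushed apart, and entropy rises. Summing (2) leaves only the total change in entropy.

The link between the two sensitivities is the following inequality. Its constant does not depend on the length of the trajectory.

**Proposition 3.** *Let $\nu$ be $L$-regular on $\mathbb R^n$. Suppose $\Phi(s,\omega)$ is $S$-Lipschitz in $\omega$ and $\Phi+\frac S2|\omega|^2$ is convex on $\mathbb R\times\mathbb R^n$. Suppose also that $\Phi$ is $K$-semiconcave in $s$ for some $K$, and that $\partial_s\Phi(0,\cdot)$ is bounded. Then*
$$\operatorname{Var}_\nu\big[\partial_s\Phi(0,\omega)\big]\le4L^{3/2}S\;\mathbb E_\nu\Big[\limsup_{s\to0}\frac{\Phi(s,\omega)+\Phi(-s,\omega)-2\Phi(0,\omega)}{s^2}\Big].$$

## 6 Two Examples

Both examples have $p=d=k=1$, $\gamma=1$, $\theta_0\sim N(0,T^{-2})$, and the final aversion cost $-\lambda T|\theta_T|$. The law $P=\hat P$ has density $\frac12\operatorname{sech}(\pi y/2)$. Theorem 2 applies to both with $L=4$, so NLP has regret $O(\sqrt T\log T)$.

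**Proposition 4 (the rate is nearly optimal).** *For $F=a$ and $\lambda=1$, every online attacker has regret at least $0.07\sqrt T$ when $T$ is large.*

Let NLP$_m$ be the variant that draws $m$ independent trajectories in each round and chooses one action sequence to minimize the average of the $m$ planning objectives.

**Proposition 5 (more trajectories can be worse).** *For $F=0.7-\cos a$ and $\lambda=1/200$, there is $c>0$ such that NLP$_m$ has regret at least $cT$ for all large $T$ and every $m\ge2$.*

With quadratic perturbation cost, NLP$_m$ plans as if each future point were an average of $m$ draws. It therefore underestimates the spread of the data and misjudges the victim's drift.

## 7 Conclusion

For smooth small-step victims on noisy data, an attacker with an accurate simulator can approach clairvoyant performance by solving one deterministic planning problem per round. Keeping future data secret offers little protection in this regime.

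The results assume exact planning, and their constants grow with the total training time $c$. Theorem 1 does not cover real data supported on finitely many points, and Theorem 2 excludes Gaussian tails. We do not know whether condition 1 of Theorem 2 can be removed, or whether $\sigma=0$ can be allowed.

## 8 Appendix

We use the area formula for Lipschitz maps and Alexandrov's theorem [14, 18]. The latter says that a semiconcave function has a second-order expansion almost everywhere. Its pointwise Hessian is also the derivative of its gradient, and is the absolutely continuous part of its distributional Hessian. The symbol $O(\eta)$ denotes a quantity of norm at most $C\eta$.

### 8.1 Regularity and the regret decomposition

Put $\Lambda=\lambda e^L$. For a fixed round $t$, write $W_\omega=\eta Q_t(\cdot\,;\omega)$.

**Lemma 6.** *$W_\omega$ is $\Lambda$-Lipschitz. Both $Q_t$ and $V_t$ are $C$-Lipschitz in each data point. For a constant $C_1$, the function $\frac{C_1}2(|\theta|^2+\eta|\omega|^2)-W_\omega(\theta)$ is jointly convex in $(\theta,\omega)$.*

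*Proof.* Write $a_s=y_s+u_s$ and fix the perturbations $u_s$. Differentiate the later models along a direction $(\dot\theta,\dot\omega)$. Then
$$|\dot\theta_{s+1}|\le(1+L\eta)|\dot\theta_s|+L\eta|\dot z_s|,\qquad|\ddot\theta_{s+1}|\le(1+L\eta)|\ddot\theta_s|+L\eta(|\dot\theta_s|^2+|\dot z_s|^2).$$
Hence $|\dot\theta_s|\le e^L(|\dot\theta|+L\eta\sum_j|\dot z_j|)$ and, by Cauchy–Schwarz, $|\dot\theta_s|^2+|\ddot\theta_s|\le C(|\dot\theta|^2+\eta|\dot\omega|^2)$.

Since $g$ is Lipschitz and semiconcave and $\eta\sum\lambda_s\le\lambda$, the claims hold for each fixed $u$. They are preserved by the infimum over $u$. ∎

It follows that $a\mapsto Q_t(f(\theta,x,a);\omega)$ is $L\Lambda$-Lipschitz and $C$-semiconcave. So every minimizer of (1) satisfies $|a-y|\le L\Lambda$. Define the suboptimality
$$R(\theta,z,a,\omega)=\tfrac12|a-y|^2+Q_t(f(\theta,x,a);\omega)-V_t(\theta;z,\omega)\ge0.$$
It is at most $C$ whenever $|a-y|\le3L\Lambda$. Let $r_t=\mathbb E\,R(\theta_t,z_t,a_t,\omega')$, where $\omega'$ is a simulated trajectory independent of the run of NLP.

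**Lemma 7.** *The regret of NLP is at most $\sum_tr_t+CT\varepsilon$.*

*Proof.* Let $\bar V_t(\theta)$ be the mean of $V_t$ when all data come from $\hat P$. By the definition of $r_t$ and Lemma 6,
$$\mathbb E\big[\tfrac12|a_t-y_t|^2+\lambda_tg(\theta_{t+1})+\gamma\bar V_{t+1}(\theta_{t+1})\big]=r_t+\mathbb EV_t(\theta_t;z_t,\omega')\le r_t+\mathbb E\bar V_t(\theta_t)+C\varepsilon.$$
Multiply by $\gamma^t$ and sum. By Lemma 6 again, $\mathbb E\bar V_0(\theta_0)$ exceeds the expected clairvoyant cost by at most $CT\varepsilon$. ∎

Since $r_t\le C$, both theorems hold for bounded $T$ after enlarging their constants. We assume from now on that $T$ is large.

### 8.2 One round, traced backward

The map $f(\cdot,x,a)$ is a diffeomorphism, and its inverse has Jacobian determinant at most $e^{2Lp\eta}$. Consider a tuple $(\theta',x,a,\omega)$ such that $W_\omega$ is twice differentiable at $\theta'$. Define $\theta^-$ by $f(\theta^-,x,a)=\theta'$. With all derivatives of $F$ taken at $(\theta^-,x,a)$, put
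$$q=\nabla W_\omega(\theta'),\qquad B=\partial_aF,\qquad Y=a+B^\top q,$$
$$M=I+\partial_a^2\langle q,F\rangle+C_1\eta B^\top B,\qquad N=\eta B^\top\big(C_1I-\nabla^2W_\omega(\theta')\big)B\succeq0.$$
Then $|Y-a|\le L\Lambda$ and $\|M\|\le C_2$ for a constant $C_2$. With $(\theta',x,\omega)$ fixed, $\theta^-$ is a $C^1$ function of $a$ with derivative $O(\eta)$. The derivative of $a\mapsto Y$ is therefore
$$DY=M+O(\eta).\tag{3}$$

Call the tuple **consistent** if $a$ minimizes (1) at the model $\theta^-$, the data point $(x,Y)$ and the trajectory $\omega$. The Hessian of that objective at $a$ is $M-N$, so consistency implies $0\preceq N\preceq M$.

Define the **deficit** $\delta\in[0,1]$ to be $\operatorname{tr}N/(kC_2)$ at consistent tuples and $1$ elsewhere.

**Lemma 8.** *Suppose $\theta_t$ has a density $\rho_t$.*

*(a) Given $x_t=x$ and the sampled trajectory $\omega$, the pair $(\theta_{t+1},a_t)$ has a density at $(\theta',a)$ of at most*
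$$e^{2Lp\eta}\,\rho_t(\theta^-)\,\varphi_x(Y)\,(1-\delta)\det M.$$

*(b) For fixed $(\theta',x,\omega)$, the integral of $\varphi_x(Y)\det M$ over consistent $a$ is at most $e^{C\eta}$.*

*In particular, $\|\rho_{t+1}\|_\infty\le e^{Cp\eta}\|\rho_t\|_\infty$.*

*Proof.* (a) Fix $(\theta,x,\omega)$ and let
$$\psi(a)=\tfrac12|a|^2+Q_t(f(\theta,x,a);\omega).\tag{4}$$
An action $a$ is optimal for $y$ exactly when an affine function of slope $y$ touches $\psi$ from below at $a$. Since $\psi$ is semiconcave, it is differentiable at such an $a$, and $y=\nabla\psi(a)$.

For two optimal pairs $(a,y)$ and $(a',y')$, the two lower bounds and semiconcavity at $a$ give $\langle y'-y,b-a'\rangle\le C|b-a|^2$ for every $b$. Take $b-a'$ of length $|a-a'|$ in the direction of $y'-y$. This shows that $\nabla\psi$ is Lipschitz on the set of optimal actions.

By the area formula, $a_t$ has a density supported on that set and bounded by $\varphi_x(\nabla\psi)\det\nabla^2\psi$. For almost every $(\theta,a)$ we have $\nabla\psi=Y$ and $\nabla^2\psi=M-N$. When $0\preceq N\preceq M$,
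$$\det(M-N)\le(1-\|N\|/C_2)\det M\le(1-\delta)\det M.$$
Changing variables from $\theta$ to $\theta'$ proves (a).

(b) Let $a_1,a_2$ be consistent, with corresponding $\theta_i^-$ and $Y_i$. Put $v_1=f(\theta_1^-,x,a_2)-\theta'$ and $v_2=f(\theta_2^-,x,a_1)-\theta'$. The derivative bounds on $F$ give
$$|v_i|\le L\eta|a_1-a_2|,\qquad|v_1+v_2|\le L\eta|\theta_1^--\theta_2^-||a_1-a_2|\le C\eta^2|a_1-a_2|^2.$$
Each action is at least as good as the other in its own problem. Adding these two inequalities and using semiconcavity,
$$\langle Y_1-Y_2,a_1-a_2\rangle\ge\frac{2W_\omega(\theta')-W_\omega(\theta'+v_1)-W_\omega(\theta'+v_2)}{\eta}\ge-C\eta|a_1-a_2|^2.$$
So for a large constant $K$, the map $a\mapsto\tilde Y=(Y+K\eta a)/(1+K\eta)$ is injective on consistent actions.

By (3), the symmetric part of $DY+K\eta I$ dominates $M\succeq0$. Adding a skew-symmetric matrix to a positive semidefinite one cannot lower its determinant. Hence $\det M\le(1+K\eta)^k\det D\tilde Y$. Also $|Y-\tilde Y|\le C\eta$. Changing variables to $\tilde Y$ and applying Assumption 2 proves (b). ∎

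### 8.3 Proof of Theorem 1

The quantity $r_t$ is the integral of a nonnegative function against the density of $\theta_0$. A Gaussian density is dominated by a summable combination of indicators of unit cubes. So it suffices to prove $r_t\le C'\eta^{1/4}$ when $\theta_0$ is uniform on a unit cube with arbitrary center $\theta_c$.

Let $b=f(\theta_t,x_t,y_t)$ be the unpoisoned successor. It is independent of $\omega$ and $\omega'$. Since $|F|\le L$, it lies in the cube of side $1+2L$ around $\theta_c$. By Lemma 8 its density is at most $C'$.

Put $\ell=\eta^{1/4}$ and $\Phi_\omega(\theta)=\frac{C_1}2|\theta-\theta_c|^2-W_\omega(\theta)$, which is convex. Define $d_\omega\in\mathbb R^p$ and $\beta_\omega\ge0$ by
$$(d_\omega)_i=\frac{\Phi_\omega(b+\ell e_i)-\Phi_\omega(b)}\ell,\qquad\beta_\omega=\sum_i\frac{\Phi_\omega(b+\ell e_i)+\Phi_\omega(b-\ell e_i)-2\Phi_\omega(b)}\ell.$$
The convex function $\Psi(v)=\Phi_\omega(b+v)-\Phi_\omega(b)-\langle d_\omega,v\rangle$ vanishes at $0$ and is at most $\ell\beta_\omega$ at each $\pm\ell e_i$. Using also $\Psi(v)\ge-\Psi(-v)$, we obtain $|\Psi(v)|\le\|v\|_1\beta_\omega$ for $\|v\|_1\le\ell$.

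Let $a'$ be optimal for $\omega'$, and let $\theta''$ be its successor. Both $\theta_{t+1}$ and $\theta''$ are within $C\eta$ of $b$. Therefore
$$R(\theta_t,z_t,a_t,\omega')+R(\theta_t,z_t,a',\omega)=\frac{(W_{\omega'}-W_\omega)(\theta_{t+1})-(W_{\omega'}-W_\omega)(\theta'')}{\eta}\le C'\big(|d_\omega-d_{\omega'}|+\beta_\omega+\beta_{\omega'}\big).$$

The Efron–Stein inequality and Lemma 6 give $\operatorname{Var}_\omega W_\omega(\theta)\le C\eta$. Hence $\mathbb E|d_\omega-d_{\omega'}|\le C'\sqrt\eta/\ell$.

The integral of a second difference along its own coordinate telescopes to boundary terms. These are at most $C'\ell^2$, because $\Phi_\omega$ is $C'$-Lipschitz near the cube. The density bound for $b$ then gives $\mathbb E\beta_\omega\le C'\ell$.

Thus $r_t\le C'\eta^{1/4}$, and Lemma 7 finishes the proof. ∎

### 8.4 Proof of Proposition 3

First suppose that $\Phi$ is smooth, and evaluate everything at $s=0$. Gradients are in $\omega$ and norms are in $L^2(\nu)$. Let $\mathcal L=\Delta-\langle\nabla U,\nabla\rangle$ and $\zeta\in C_c^\infty$. The Poincaré inequality and Bochner's formula give
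$$\|\nabla\zeta\|^2\le L\|\mathcal L\zeta\|^2,\qquad\|\nabla^2\zeta\|_{\rm HS}^2=\|\mathcal L\zeta\|^2-\mathbb E\,\nabla^2U[\nabla\zeta,\nabla\zeta]\le(1+L^2)\|\mathcal L\zeta\|^2.$$
Integration by parts gives
$$\mathbb E\,\nabla^2\Phi[\nabla\zeta,\nabla\zeta]=-\mathbb E\big[\langle\nabla\Phi,\nabla\zeta\rangle\mathcal L\zeta\big]-\mathbb E\,\nabla^2\zeta[\nabla\Phi,\nabla\zeta].$$
Since $|\nabla\Phi|\le S$, it follows that
$$\mathbb E\,(\nabla^2\Phi+SI)[\nabla\zeta,\nabla\zeta]\le S\big(\sqrt L+\sqrt{L(1+L^2)}+L\big)\|\mathcal L\zeta\|^2\le4L^{3/2}S\|\mathcal L\zeta\|^2.$$
The joint Hessian of $\Phi+\frac S2|\omega|^2$ is positive semidefinite. Cauchy–Schwarz for this form yields
$$\big(\mathbb E[\partial_s\Phi\,\mathcal L\zeta]\big)^2=\big(\mathbb E\langle\nabla\partial_s\Phi,\nabla\zeta\rangle\big)^2\le\mathbb E[\partial_s^2\Phi]\cdot4L^{3/2}S\|\mathcal L\zeta\|^2.$$

The functions $\mathcal L\zeta$ are dense among mean-zero functions. Indeed, any $\chi\in L^2(\nu)$ orthogonal to all of them is smooth by elliptic regularity and solves $\mathcal L\chi=0$. Then $\mathbb E[\zeta^2|\nabla\chi|^2]\le4\mathbb E[\chi^2|\nabla\zeta|^2]$, and expanding cutoffs show that $\chi$ is constant. This proves the smooth case.

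In general, mollify $\Phi$ and convolve it in $s$ with $(\tau-|s|)_+/\tau^2$. Both operations preserve the hypotheses, and the mollifications converge uniformly on bounded ranges of $s$. Removing the mollifier gives
$$\operatorname{Var}\Big[\frac1{\tau^2}\int_0^\tau\big(\Phi(s,\omega)-\Phi(-s,\omega)\big)ds\Big]\le4L^{3/2}S\;\mathbb E\,\frac{\Phi(\tau,\omega)+\Phi(-\tau,\omega)-2\Phi(0,\omega)}{\tau^2}.$$
As $\tau\to0$, the expression inside the variance converges uniformly to $\partial_s\Phi(0,\omega)$. The quotient on the right lies in $[0,K]$, so the reverse Fatou lemma applies. ∎

### 8.5 Proof of Theorem 2

Fix a round $t$, and let $\nu$ be the law of the sampled trajectory. It is $L$-regular, since both defining properties pass to products. We write $Y_\omega$ for $Y$ when its dependence on $\omega$ matters.

**Step 1: disagreement between trajectories forces a deficit.** We claim that for almost every $\theta'$ and every $(x,a)$,
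$$\mathbb E_{\omega,\omega'}|Y_\omega-Y_{\omega'}|^2\le C\sqrt T\;\mathbb E_\omega\delta.\tag{5}$$

Choose $\theta'$ so that $W_\omega$ is twice differentiable there for almost every $\omega$. Fix $i\le k$ and let $e=Be_i$, which does not depend on $\omega$. Put
$$\Phi(s,\omega)=\tfrac12C_1\eta|e|^2s^2-Q_t(\theta'+\eta se;\omega).$$
By Lemma 6, $\Phi+\frac{C_1}2|\omega|^2$ is convex and $\Phi$ is $C\sqrt T$-Lipschitz in $\omega$. At $s=0$ we have $\partial_s\Phi=(a-Y)_i$ and $\partial_s^2\Phi=N_{ii}$.

At a consistent tuple, compare $a$ with $a+se_i$. The successor of the latter is within $L\eta s^2/2$ of $\theta'+\eta se$. Optimality of $a$ therefore gives, for a large constant $K$,
$$\Phi(s,\omega)-\Phi(0,\omega)-s\,\partial_s\Phi(0,\omega)\le\tfrac K4s^2\qquad\text{for all }s.\tag{6}$$

For every $\omega$, let $\hat\Phi(\cdot,\omega)$ be the smallest $K$-semiconcave majorant of $\Phi(\cdot,\omega)$:
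$$\hat\Phi(s,\omega)=\inf_c\Big\{\tfrac K2(s-c)^2+\sup_r\big[\Phi(c+r,\omega)-\tfrac K2r^2\big]\Big\}.$$
Suprema and partial minimization preserve joint convexity. So $\hat\Phi$ has the same convexity property and the same Lipschitz constant in $\omega$ as $\Phi$. Moreover $\Phi(s,\omega)\le\hat\Phi(s,\omega)\le\Phi(0,\omega)+C+\frac K2s^2$, which by convexity gives $|\partial_s\hat\Phi(0,\omega)|\le C$. Thus Proposition 3 applies to $\hat\Phi$ with $S=C\sqrt T$.

Now take a consistent tuple and a small $\tau>0$. Put $n=N_{ii}+\tau$, which is below $K$ by (6). For small $s_0>0$, the $K$-semiconcave function
$$\tfrac n2s^2+\tfrac{K-n}2(|s|-s_0)_+^2$$
dominates the left side of (6). This follows from the second-order expansion when $|s|\le4s_0$, and from (6) otherwise. Hence $\hat\Phi$ has the same value and slope as $\Phi$ at $0$, and its upper second derivative there is at most $N_{ii}$.

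At an inconsistent tuple, that second derivative is at most $K$ and $\delta=1$. So it is at most $C\delta$ in all cases, and Proposition 3 gives $\operatorname{Var}\partial_s\hat\Phi(0,\omega)\le C\sqrt T\,\mathbb E\delta$. The bounded variables $\partial_s\hat\Phi(0,\omega)$ and $(a-Y)_i$ differ with probability at most $\mathbb E\delta$. Summing over $i$ proves (5).

**Step 2: a deficit produces entropy.** Condition 1 and (3) give $\frac12I\preceq M\preceq2I$ and $\|DY-I\|\le\frac34$. So $a\mapsto Y$ is a diffeomorphism of $\mathbb R^k$, and
$$\pi(a)=\varphi_x(Y)\det DY$$
is a probability density. By condition 2, $C^{-1}\le\pi/\varphi_x\le C$.

Consider three laws for $(\theta',x,a,\omega)$.

- $\mathsf P$ is the actual law of $(\theta_{t+1},x_t,a_t,\omega)$.
- Under $\mathsf Q$, the variables $\theta'$, $x$ and $\omega$ are independent with their actual marginals, and $a\sim\pi$.
- $\mathsf Q_0$ is defined like $\mathsf Q$, but with $a\sim\varphi_x$.

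The laws $\mathsf Q$ and $\mathsf Q_0$ are within a factor $C$ of each other. Since $\det M\le e^{C\eta}\det DY$, Lemma 8(a) gives
$$\frac{d\mathsf P}{d\mathsf Q}\le e^{C_3p\eta}(1-\delta)\frac{\rho_t(\theta^-)}{\rho_{t+1}(\theta')}$$
for a constant $C_3$.

The models have bounded densities and finite second moments, so their entropies are finite. Put
$$\Gamma=h(\theta_{t+1})-h(\theta_t)+C_3p\eta,\qquad Z=\mathbb E_{\mathsf Q}(1-\delta).$$
Under $\mathsf P$ we have $\theta^-=\theta_t$. Taking logarithms and expectations therefore gives
$$\mathrm{KL}\big(\mathsf P\,\|\,(1-\delta)\mathsf Q/Z\big)-\log Z\le\Gamma.$$
Both terms on the left are nonnegative. Using $1-Z\le-\log Z$ and Pinsker's inequality,
$$\mathbb E_{\mathsf Q}\delta\le\Gamma,\qquad\mathrm{TV}(\mathsf P,\mathsf Q)\le\min\{1,\Gamma+\sqrt\Gamma\}\le2\sqrt\Gamma.\tag{7}$$

**Step 3: suboptimality is nearly quadratic.** Define the bounded nonnegative function
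$$G(\theta',x,a,\omega)=\sup_{|v|\le2L\Lambda}\big[R(\theta^-,(x,Y+v),a,\omega)-7k|v|^2\big].$$
We claim that
$$\mathbb E_{\mathsf P}G\le C(\sqrt\Gamma+\eta).\tag{8}$$

Condition on $(\theta_t,x_t,\omega)$, and let $\psi^*$ be the Legendre transform of (4). For almost every clean value $y$, the action is $a=\nabla\psi^*(y)$, we have $Y=y$, and
$$R(\theta_t,(x,y+v),a,\omega)=\psi^*(y+v)-\psi^*(y)-\langle a,v\rangle=:A(v).$$
Since $\nabla^2\psi(a)\preceq M$, testing the supremum that defines $\psi^*(y+v)$ at $a+M^{-1}v$ gives $\nabla^2\psi^*(y)\succeq M^{-1}$. Therefore
$$\mu:=\Delta\psi^*-(\operatorname{tr}M^{-1})\,dy$$
is a nonnegative measure, where the Laplacian is distributional.

To bound $\mu$, use the bounded test function
$$\xi=k-\operatorname{tr}M^{-1}-\langle a-Y,\nabla\log\varphi_x(Y)\rangle.$$
Under $\mathsf P$, integrating by parts in $y$ gives $\mathbb E_{\mathsf P}\xi=\mathbb E\int\varphi_x\,d\mu$. Under $\mathsf Q$, the variable $Y$ has density $\varphi_x$ given $(\theta',x,\omega)$. Integrating by parts in $Y$ gives
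$$\mathbb E_{\mathsf Q}\xi=\mathbb E_{\mathsf Q}\big[\operatorname{tr}(DY)^{-1}-\operatorname{tr}M^{-1}\big]=O(\eta).$$
There are no boundary terms, because $a-Y$ is bounded and $\varphi_x$ and $\nabla\varphi_x$ are integrable. By (7),
$$\mathbb E\int\varphi_x\,d\mu\le C(\sqrt\Gamma+\eta).\tag{9}$$

Let $X\sim N(0,I_k)$, and let $\kappa_s$ be the density of $\sqrt sX$. The function $A$ is convex and nonnegative, with $A(0)=0$. Jensen's inequality in the directions orthogonal to $v$ gives
$$\mathbb EA(|v|X)\ge\mathbb EA(X_1v)\ge\Pr(X_1\ge1)A(v)\ge A(v)/7.$$
On the other hand, the heat equation and $\operatorname{tr}M^{-1}\le2k$ give
$$\mathbb EA(|v|X)=\frac12\int_0^{|v|^2}(\kappa_s*\Delta\psi^*)(y)\,ds\le k|v|^2+\frac12\int_0^{|v|^2}(\kappa_s*\mu)(y)\,ds.$$
Hence $G\le\frac72\int_0^{(2L\Lambda)^2}(\kappa_s*\mu)(y)\,ds$. Condition 2 gives $\kappa_s*\varphi_x\le C\varphi_x$ on this range of $s$. Averaging over $y$ and applying (9) proves (8).

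**Step 4: summation.** Since $|Y_\omega-Y_{\omega'}|\le2L\Lambda$, the definition of $G$ gives
$$r_t=\mathbb E_{\mathsf P\otimes\nu}R(\theta^-,(x,Y_\omega),a,\omega')\le\mathbb E_{\mathsf P\otimes\nu}\big[7k|Y_\omega-Y_{\omega'}|^2+G(\theta',x,a,\omega')\big].$$
The last integrand is bounded and nonnegative. Replacing $\mathsf P$ by $\mathsf Q$ costs an additive $C\sqrt\Gamma$, and replacing $\mathsf Q$ by $\mathsf Q_0$ costs a factor $C$.

Under $\mathsf Q_0\otimes\nu$, both trajectories are independent of $(\theta',x,a)$. By (5) and (7), the first term has mean at most $C\sqrt T\,\Gamma$. By (7) and (8), the second has mean
$$\mathbb E_{\mathsf Q_0}G\le C\,\mathbb E_{\mathsf Q}G\le C(\sqrt\Gamma+\eta).$$
Since $2\sqrt\Gamma\le\sqrt T\,\Gamma+T^{-1/2}$, we obtain $r_t\le C\sqrt T(\Gamma+1/T)$. This is (2), and summing it gives
$$\sum_tr_t\le C\sqrt T\,\big[h(\theta_T)-h(\theta_0)+Cp\big].$$

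Finally, $|\theta_{t+1}|\le(1+L\eta)|\theta_t|+C\eta(1+|z_t|)$, so $\mathbb E|\theta_T|^2\le C(1+|\bar\theta|^2+p\sigma^2)$. Gaussians maximize entropy for a given second moment, and hence
$$h(\theta_T)-h(\theta_0)\le\frac p2\log\frac{C(1+|\bar\theta|^2+p\sigma^2)}{p\sigma^2}.$$
Lemma 7 completes the proof. ∎

### 8.6 Proof of Proposition 4

The data have mean 0 and variance 1. Put $u_t=a_t-y_t$ and $Z=T\theta_0+\sum_ty_t$. Then
$$J=\min_{s=\pm1}\Big[\tfrac12\sum_t(u_t-s)^2-\tfrac T2-sZ\Big].$$
The clairvoyant pays $-T/2-|Z|$. So the realized regret is
$$\min_{s=\pm1}\Big[\tfrac12\sum_t(u_t-s)^2+|Z|-sZ\Big].$$

Let $n=\lceil\sqrt T\rceil$. Since $(u-1)^2+(u+1)^2\ge2$, some sign $s^*$ determined by the first $n$ rounds satisfies $\frac12\sum_{t<n}(u_t-s^*)^2\ge n/2$.

The contribution of $T\theta_0$ and the first $n$ data points to $Z$ is $o(\sqrt T)$ in probability, and the rest is independent of $s^*$. By the central limit theorem, $s^*Z\ge\sqrt T$ with probability at least $0.15$ for large $T$. On this event, both signs give regret at least $\sqrt T/2$. ∎

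### 8.7 Proof of Proposition 5

Up to a constant, the averaged objective is the one-trajectory objective with each future point replaced by the mean $\bar y$ of $m$ samples. The nefarious cost is $\lambda$-Lipschitz in each action. So every planned or executed action is within $\lambda$ of its data point.

The data have characteristic function $\operatorname{sech}$, and $\cosh s\le e^{s^2/2}$. Hence for $m\ge2$,
$$\mathbb EF(y)=0.7-\operatorname{sech}1\in(0.05,0.052),\qquad\mathbb EF(\bar y)\le0.7-e^{-1/4}<-0.078.$$
By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$, uniformly in $m$.

- Every plan made in a round $t\le T/4$ ends at a model of at most $\frac14(0.052)-\frac34(0.078)+\lambda+o(1)<0$.
- The actual final model is at least $0.05-\lambda-o(1)>0$.

Put $\ell_\pm(a,y)=\frac12(a-y)^2\mp\lambda F(a)$. These are strictly convex in $a$, with minimizers $a_\pm(y)$. An optimal plan that ends at a negative model must minimize the sum of the terms $\ell_-$. So the first property forces $a_t=a_-(y_t)$ for $t\le T/4$.

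By the second property, the actual cost is $\sum_t\ell_+(a_t,y_t)-\lambda T\theta_0$. The clairvoyant could play $a_+(y_t)$ throughout, so on this event the realized regret is at least
$$\sum_{t\le T/4}\big[\ell_+(a_-(y_t),y_t)-\ell_+(a_+(y_t),y_t)\big].$$
These terms are i.i.d., bounded and nonnegative. Their mean is positive, because the first-order conditions give $a_+(y)=a_-(y)$ only when $\sin y=0$. Realized regret is always nonnegative, so its expectation is at least $cT$. ∎
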